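# Iterative Firm Thresholding in the Convex Regime: A Short Convergence Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fornasier and Rauhut showed that a damped firm thresholded Landweber iteration converges linearly to the minimizer of a functional modelling joint sparsity. Their setting is an operator of norm less than one, channels coupled by an $\ell_q$-norm with $q\in\{1,2,\infty\}$, and parameters for which an explicit rate $\beta$ is less than one. We give a short, self-contained proof of this theorem, with the same rate and including the formulas for the thresholding operators. It rests on one inequality, obtained by adding three elementary estimates, and needs neither subdifferentials nor a proof that the functional is convex. An example shows that the requirement $\beta<1$ cannot simply be omitted. In the non-contractive case, under the convexity and coercivity conditions for which Fornasier and Rauhut obtained weak convergence, we prove convergence in norm.

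**Key words:** linear inverse problems, joint sparsity, firm thresholding, thresholded Landweber iterations

**AMS subject classifications:** 65J22, 65K10, 90C25

## 1 Introduction

Firm thresholding, introduced by Gao and Bruce [7], lies between soft and hard thresholding. It removes the small coefficients of a signal, keeps the large ones, and acts affinely in between. The associated penalty is known in statistics as the minimax concave penalty [9]. When a signal is observed only through a linear operator, thresholding can be alternated with Landweber steps. For soft thresholding this scheme was analyzed by Daubechies, Defrise and De Mol [3].

Fornasier and Rauhut [5] related firm thresholding to their functional $J(u,v)$ from [6], in which $u$ is a sequence of vector-valued coefficients and $v$ is a sequence of adaptive weights. Their main result, [5, Theorem 4.3], states that the damped firm thresholded Landweber iteration converges linearly to the unique minimizer of $J$. (All references to statements in [5] concern the preprint of March 8, 2007.) The proof ends with Banach's fixed point theorem, and the work lies in four preparations:

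1. a criterion for the joint convexity of $J$;
2. the computation of the thresholding operators, by a long case analysis for each of $q=1,2,\infty$;
3. a Lipschitz bound, which uses an estimate from [6] on how the projection onto a ball depends on its radius;
4. the identification of fixed points with minimizers, through the subdifferential of $J$.

The simplest argument of this kind that we know is due to Bayram [1, Proposition 12]. He considers a weakly convex penalty on $\mathbb R^n$ and assumes that a minimizer exists. The Lipschitz bound is obtained by rescaling to the proximity operator of a convex function and quoting the nonexpansiveness of such operators. A separate convexity argument identifies the fixed points [1, Propositions 9–11]. To reach the theorem of [5] in this way one still has to eliminate $v$, prove weak convexity of the resulting penalty, pass to infinite dimension, and carry out step 2.

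We keep Banach's theorem as the last step and replace all four preparations by two observations. First, the three thresholding operators solve the same scalar equation, (3.2) below. Second, the variables $u$ and $v$ interact only through the products $v_\lambda\|u_\lambda\|_q$. The effect of changing both is therefore the sum of the effects of changing each, plus one product that is controlled by completing a square. This gives a quadratic growth inequality directly from the definition of the thresholding operator. That inequality yields the variational characterization of the operator, its Lipschitz bound, and the minimality and uniqueness of the fixed point. Step 1 is not needed at all.

Several ingredients come from earlier work. The surrogate functional is that of [3]. Growth inequalities like ours appear in [1, Lemmas 2 and 3], where they are deduced from weak convexity by means of subgradients. Adding two such inequalities to get a Lipschitz bound is the classical argument for proximity operators, cf. [8]. The paths in Section 3.1 are the soft thresholding paths of [6], and locating a threshold by a piecewise linear equation is familiar from projections onto $\ell_1$-balls, see for instance [4]. Our contribution is the direct derivation in Section 3 and the resulting shortening of the whole proof.

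Section 2 describes the functional and the conditions on its parameters. Section 3 treats the thresholding operators, and Section 4.1 completes the proof of the main theorem. Two supplements follow. Section 4.2 improves the weak convergence in [5, Theorem 4.7] to norm convergence, and Section 4.3 gives an example of divergence.

## 2 The Setting

### 2.1 Notation

Let $\Lambda$ be a countable set and $X=\ell_2(\Lambda,\mathbb R^M)$, with norm $\|\cdot\|_2$. We fix $q\in\{1,2,\infty\}$, write $q'$ for the dual exponent, and set $\kappa_1=M$ and $\kappa_2=\kappa_\infty=1$. Then
$$\|x\|_q^2\le\kappa_q\|x\|_2^2,\qquad x\in\mathbb R^M. \tag{2.1}$$
We write $t_+=\max\{t,0\}$.

Let $\mathcal H$ be a real Hilbert space, $g\in\mathcal H$, and $T:X\to\mathcal H$ a linear operator with $\|T\|<1$. With $s_{\min}=\min\operatorname{Sp}(T^*T)\in[0,1)$ we have
$$0\le I-T^*T\le(1-s_{\min})I. \tag{2.2}$$

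### 2.2 The functional and its parameters

Given $\theta_\lambda>0$, $\rho_\lambda>0$ and $\omega_\lambda\ge0$, put
$$\Phi(u,v)=\sum_{\lambda\in\Lambda}\Big(v_\lambda\|u_\lambda\|_q+\omega_\lambda\|u_\lambda\|_2^2+\theta_\lambda(\rho_\lambda-v_\lambda)^2\Big),\qquad J(u,v)=\|Tu-g\|_{\mathcal H}^2+\Phi(u,v).$$
Here $u\in X$, $v$ is any sequence of non-negative numbers, and the value $+\infty$ is allowed. We also set
$$V(u)_\lambda=\Big(\rho_\lambda-\frac{\|u_\lambda\|_q}{2\theta_\lambda}\Big)_+ .$$
In [5] the sequence $(v_\lambda/\rho_\lambda)$ is required to be bounded. Our minimizers have the form $(u,V(u))$, so they belong to that smaller domain.

The parameters enter the analysis through
$$\delta_\lambda=s_{\min}+\omega_\lambda-\frac{\kappa_q}{4\theta_\lambda},\qquad \delta=\inf_{\lambda\in\Lambda}\delta_\lambda .$$
If $\delta\ge0$, the rate in [5] is
$$\beta:=\sup_{\lambda\in\Lambda}\frac{4\theta_\lambda(1-s_{\min})}{4\theta_\lambda(1+\omega_\lambda)-\kappa_q}=\frac{1-s_{\min}}{1-s_{\min}+\delta}, \tag{2.3}$$
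so $\beta<1$ exactly when $\delta>0$.

REMARK: Theorem 4.3 of [5] is stated under the condition
$$\sigma:=\inf_{\lambda\in\Lambda}4\theta_\lambda(s_{\min}+\omega_\lambda)>\kappa_q. \tag{2.4}$$
The inequality $\beta<1$ is part of that statement and is invoked as an assumption in its proof. Condition (2.4) gives
$$(1-\kappa_q/\sigma)(s_{\min}+\omega_\lambda)\le\delta_\lambda\le s_{\min}+\omega_\lambda .$$
Hence, under (2.4), $\beta<1$ holds if and only if $s_{\min}+\inf_\lambda\omega_\lambda>0$. Section 4.3 shows that (2.4) alone does not imply convergence. Our main theorem assumes only $\delta>0$, and so covers every case in which (2.4) and $\beta<1$ hold.

## 3 The Firm Thresholding Operators

In this section we work at a single index $\lambda$ and omit it. Put $\vartheta=\theta(1+\omega)$ and assume $4\vartheta>\kappa_q$, that is,
$$c:=1+\omega-\frac{\kappa_q}{4\theta}>0 .$$

### 3.1 One equation for the three norms

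A non-zero vector $z\in\mathbb R^M$ is joined to $0$ by the continuous path
$$\begin{aligned}
q=1:&\quad h(r)_j=\operatorname{sign}(z_j)\,(|z_j|-r)_+, && 0\le r\le\|z\|_\infty,\\
q=2:&\quad h(r)=r\,z/\|z\|_2, && 0\le r\le\|z\|_2,\\
q=\infty:&\quad h(r)_j=\operatorname{sign}(z_j)\min\{|z_j|,r\}, && 0\le r\le\|z\|_\infty .
\end{aligned}$$
Every point $h$ of this path gives equality in Hölder's inequality:
$$\langle z-h,h\rangle=\|z-h\|_{q'}\|h\|_q. \tag{3.1}$$
This is clear for $q=2$. For $q=1$ we have $\|z-h\|_\infty=r$, and $z_j-h_j=r\operatorname{sign}(h_j)$ whenever $h_j\ne0$. For $q=\infty$ the roles of $h$ and $z-h$ are exchanged.

We call $h$ a *firm threshold* of $z\in\mathbb R^M$ in the following cases.

1. $\|z\|_{q'}<\rho/2$ and $h=0$.
2. $\|z\|_q\ge2\vartheta\rho$ and $h=z$.
3. $\|z\|_{q'}\ge\rho/2$, $\|z\|_q<2\vartheta\rho$, and $h$ is a point of the path with
$$\|h\|_q+4\vartheta\|z-h\|_{q'}=2\vartheta\rho. \tag{3.2}$$

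In the third case the left side of (3.2) is less than $2\vartheta\rho$ at $h=z$ and at least $2\vartheta\rho$ at $h=0$. By the intermediate value theorem, every $z$ therefore has a firm threshold.

Given a firm threshold $h$, set
$$x=\frac{h}{1+\omega},\qquad y=\Big(\rho-\frac{\|x\|_q}{2\theta}\Big)_+=\Big(\rho-\frac{\|h\|_q}{2\vartheta}\Big)_+. \tag{3.3}$$
Then
$$2\|z-h\|_{q'}\le y,\qquad 2\langle z-h,x\rangle=y\|x\|_q. \tag{3.4}$$
Indeed, in the first case $x=0$ and $y=\rho$. In the second, $z-h=0$ and $y=0$. In the third, (3.2) gives $y=2\|z-h\|_{q'}$, and (3.1) applies.

### 3.2 The growth inequality

For $a\in\mathbb R^M$ and $b\ge0$ let
$$G(a,b)=\|a-z\|_2^2+b\|a\|_q+\omega\|a\|_2^2+\theta(\rho-b)^2 .$$

**Theorem 3.1.** *Let $q\in\{1,2,\infty\}$ and $4\theta(1+\omega)>\kappa_q$. Every $z\in\mathbb R^M$ has exactly one firm threshold, and the pair $(x,y)$ in (3.3) satisfies*
$$G(a,b)\ge G(x,y)+c\,\|a-x\|_2^2\qquad\text{for all }a\in\mathbb R^M,\ b\ge0. \tag{3.5}$$
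*This pair is the only minimizer of $G$.*

*Proof.* Let $h$ be any firm threshold of $z$. Expanding the squares and using (3.4) and Hölder's inequality, we get
$$G(a,y)-G(x,y)=(1+\omega)\|a-x\|_2^2+y\|a\|_q-2\langle z-h,a\rangle\ \ge\ (1+\omega)\|a-x\|_2^2. \tag{3.6}$$
The definition of $y$ gives
$$G(x,b)-G(x,y)=\theta(b-y)^2+b\,(\|x\|_q-2\theta\rho)_+\ \ge\ \theta(b-y)^2. \tag{3.7}$$
Only one term of $G$ contains both variables. Hence, by completing a square, the triangle inequality and (2.1),
$$\begin{aligned}
G(a,b)-G(a,y)-G(x,b)+G(x,y)&=(b-y)(\|a\|_q-\|x\|_q)\\
&\ge-\theta(b-y)^2-\frac{\kappa_q}{4\theta}\|a-x\|_2^2 .
\end{aligned} \tag{3.8}$$
The sum of (3.6), (3.7) and (3.8) is (3.5). A minimizer $(a,b)$ of $G$ must have $a=x$ by (3.5), and then $b=y$ by (3.7). In particular $h=(1+\omega)x$ is determined by $z$. ∎

We denote the firm threshold of $z$ by $h^{(q)}_{\vartheta,\rho}(z)$.

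### 3.3 Explicit formulas

Solving (3.2) shows that $h^{(q)}_{\vartheta,\rho}$ is the function of the same name in [5]. Only the third case requires a comparison. For $q=2$ the equation reads $r+4\vartheta(\|z\|_2-r)=2\vartheta\rho$, so
$$h^{(2)}_{\vartheta,\rho}(z)=\frac{4\vartheta}{4\vartheta-1}\,\frac{\|z\|_2-\rho/2}{\|z\|_2}\,z .$$

For $q\in\{1,\infty\}$ let $\zeta_1\ge\dots\ge\zeta_M$ be the moduli of the entries of $z$, and let $Z_n=\zeta_1+\dots+\zeta_n$. Each $r\in[0,\zeta_1]$ satisfies $\zeta_n\ge r>\zeta_{n+1}$ for exactly one $n$, the second inequality being omitted if $n=M$. In this range (3.2) is linear:
$$\begin{aligned}
q=1:&\quad (Z_n-nr)+4\vartheta r=2\vartheta\rho, &&\text{with root}\quad r_n=\frac{2\vartheta\rho-Z_n}{4\vartheta-n},\\
q=\infty:&\quad r+4\vartheta(Z_n-nr)=2\vartheta\rho, &&\text{with root}\quad r_n=\frac{4\vartheta(Z_n-\rho/2)}{4\vartheta n-1}.
\end{aligned}$$
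The paths are injective and the firm threshold is unique. So there is exactly one $n$ with $r_n\ge0$ and $\zeta_n\ge r_n>\zeta_{n+1}$, and for this $n$ we have $h^{(q)}_{\vartheta,\rho}(z)=h(r_n)$.

The numbers $r_n$ are called $t_n(z)$ and $s_n(z)$ in [5], where the choice of $n$ is described in an equivalent way. For $q=1$, the inequality $r_n\ge0$ is automatic. The additional condition $Z_n\ge n\rho/2$ in [5] means $r_n\le\rho/2$, which follows from (3.2). For $q=\infty$, the condition $\zeta_n\ge r_n$ is replaced in [5] by $\zeta_n\ge r_{n-1}$ if $n\ge2$, and is dropped if $n=1$. This changes nothing, since
$$(4\vartheta n-1)(\zeta_n-r_n)=\begin{cases}(4\vartheta(n-1)-1)(\zeta_n-r_{n-1}),& n\ge2,\\ 2\vartheta\rho-\zeta_1>0,& n=1.\end{cases}$$
Thus Theorem 3.1 contains [5, Theorem 3.2].

## 4 The Thresholded Landweber Iteration

Assume $\delta\ge0$. Then
$$c_\lambda:=1+\omega_\lambda-\frac{\kappa_q}{4\theta_\lambda}=1-s_{\min}+\delta_\lambda>0,$$
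so Section 3 applies at every index. Define
$$H(z)_\lambda=(1+\omega_\lambda)^{-1}h^{(q)}_{\theta_\lambda(1+\omega_\lambda),\rho_\lambda}(z_\lambda).$$
Firm thresholding does not increase the modulus of any entry. Therefore
$$\|H(z)_\lambda\|_2\le(1+\omega_\lambda)^{-1}\|z_\lambda\|_2, \tag{4.1}$$
and $H$ maps $X$ into $X$. The algorithm of [5] is
$$u^{(n)}=\Gamma(u^{(n-1)}),\qquad \Gamma(w)=H\big(w+T^*(g-Tw)\big). \tag{4.2}$$

### 4.1 Linear convergence

**Theorem 4.1** (Fornasier and Rauhut). *Let $q\in\{1,2,\infty\}$, $\|T\|<1$ and $\delta>0$. The last condition holds in particular if (2.4) is satisfied and $\beta<1$. Then for every $u^{(0)}\in X$ the iterates (4.2) converge in norm to the unique fixed point $u^*$ of $\Gamma$, and*
$$\|u^{(n)}-u^*\|_2\le\beta^n\|u^{(0)}-u^*\|_2$$
*with $\beta<1$ given by (2.3). The pair $(u^*,V(u^*))$ is the unique minimizer of $J$.*

*Proof.* Let $z\in X$ and $x=H(z)$. All terms in (3.5) are non-negative, so we may sum over $\lambda$. For every $a\in X$ and every non-negative sequence $b$ this gives
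$$\|a-z\|_2^2+\Phi(a,b)\ \ge\ \|x-z\|_2^2+\Phi(x,V(x))+\sum_\lambda c_\lambda\|a_\lambda-x_\lambda\|_2^2. \tag{4.3}$$
The choice $(a,b)=(0,\rho)$ shows that $\Phi(x,V(x))$ is finite.

*Contraction.* Let $x'=H(z')$. Take $(a,b)=(x',V(x'))$ in (4.3), and add the inequality obtained by exchanging $z$ and $z'$. The values of $\Phi$ cancel, leaving
$$\langle z-z',x-x'\rangle\ge(1-s_{\min}+\delta)\|x-x'\|_2^2 .$$
So $H$ is Lipschitz with constant $(1-s_{\min}+\delta)^{-1}$. By (2.2) and (2.3),
$$\|\Gamma(w)-\Gamma(w')\|_2\le\beta\|w-w'\|_2. \tag{4.4}$$
Banach's fixed point theorem gives $u^*$ and the error estimate.

*Minimality.* Let $z=w+T^*(g-Tw)$, so that $x=\Gamma(w)$, and put $D(e)=\|e\|_2^2-\|Te\|_{\mathcal H}^2$. As functions of $a$, the expressions $\|a-z\|_2^2$ and $\|Ta-g\|_{\mathcal H}^2+D(a-w)$ differ by a constant. Hence (4.3) becomes
$$J(a,b)+D(a-w)\ \ge\ J(x,V(x))+D(x-w)+\sum_\lambda c_\lambda\|a_\lambda-x_\lambda\|_2^2. \tag{4.5}$$
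Take $w=x=u^*$. Since $D(e)\le(1-s_{\min})\|e\|_2^2$ by (2.2), we obtain
$$J(a,b)\ge J(u^*,V(u^*))+\sum_\lambda\delta_\lambda\|a_\lambda-u^*_\lambda\|_2^2. \tag{4.6}$$
Thus $(u^*,V(u^*))$ is a minimizer, and the minimum is finite. Since all $\delta_\lambda$ are positive, any minimizer $(a,b)$ has $a=u^*$. Then $b=V(u^*)$ by (3.7). ∎

REMARK: By (4.5) and (3.7), the pair $(\Gamma(w),V(\Gamma(w)))$ is the unique minimizer of the surrogate functional $J(a,b)+D(a-w)$. This is the other description of the algorithm given in [5]. Note also that (4.3)–(4.5), and (4.6) for any fixed point $u^*$, require only $\delta\ge0$.

### 4.2 Norm convergence in the non-contractive case

Under the hypotheses of the next theorem, weak convergence was derived in [5, Theorem 4.7] from Opial's theorem, and norm convergence was left aside. It follows from (4.1), which contracts the tails of the iterates even when $\beta=1$. The argument is an instance of Darbo's idea of contracting a measure of noncompactness [2].

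**Theorem 4.2.** *Let $q\in\{1,2,\infty\}$ and $\|T\|<1$. Suppose that $4\theta_\lambda(s_{\min}+\omega_\lambda)\ge\kappa_q$ for all $\lambda$ and that $s_{\min}+\inf_\lambda\omega_\lambda>0$. Then for every $u^{(0)}\in X$ the iterates (4.2) converge in norm to a fixed point $u^*$ of $\Gamma$, and $(u^*,V(u^*))$ minimizes $J$. If $4\theta_\lambda(s_{\min}+\omega_\lambda)>\kappa_q$ for all $\lambda$, then the fixed point and the minimizer are unique.*

*Proof.* The hypotheses say that $\delta\ge0$ and that
$$\gamma:=\frac{1-s_{\min}}{1+\inf_\lambda\omega_\lambda}<1 .$$
By (4.1) and (2.2) we have $\|u^{(n+1)}\|_2\le\gamma\|u^{(n)}\|_2+\|T^*g\|_2$, so $R:=\sup_n\|u^{(n)}\|_2$ is finite.

For a finite set $E\subset\Lambda$ let $Q_E$ be the projection that sets the entries indexed by $E$ to zero. Put $\tau(E)=\sup_n\|Q_Eu^{(n)}\|_2$ and $\tau=\inf_E\tau(E)$. For finite sets $E$ and $F$, splitting $u^{(n)}=Q_Eu^{(n)}+(I-Q_E)u^{(n)}$ and using (4.1) gives
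$$\|Q_Fu^{(n+1)}\|_2\le\gamma\,\tau(E)+R\,\|Q_F(I-T^*T)(I-Q_E)\|+\|Q_FT^*g\|_2 .$$
Fix $E$ and let $F$ increase to $\Lambda$. Since $I-Q_E$ has finite rank, the last two terms tend to zero, and so does $\|Q_Fu^{(0)}\|_2$. Hence $\tau\le\gamma\tau(E)$ for every $E$, which forces $\tau=0$. The iterates are bounded and have uniformly small tails, so they have a cluster point $u^*$ in norm.

Put $J_n=J(u^{(n)},V(u^{(n)}))\ge0$, which is finite for $n\ge1$. Taking $a=w=u^{(n)}$ and $b=V(u^{(n)})$ in (4.5) yields
$$J_n\ge J_{n+1}+(1-s_{\min})\|u^{(n+1)}-u^{(n)}\|_2^2 .$$
Therefore $\|u^{(n+1)}-u^{(n)}\|_2\to0$, and $\Gamma(u^*)=u^*$ by continuity. By (4.4) with $\beta\le1$, the distance $\|u^{(n)}-u^*\|_2$ is non-increasing, so it tends to zero. By (4.6), every fixed point gives a minimizer of $J$. If all $\delta_\lambda$ are positive, uniqueness follows from (4.6) and (3.7) as before. ∎

### 4.3 An example of divergence

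The following example satisfies (2.4) but has $\beta=1$ and $s_{\min}+\inf_\lambda\omega_\lambda=0$. Let $M=1$, $\Lambda=\{1,2,\dots\}$, $\mathcal H=X$ and $\varepsilon_k=1/(2k)$. Set
$$(Tu)_k=\varepsilon_ku_k,\qquad g_k=4\varepsilon_k,\qquad \omega_k=\rho_k=\varepsilon_k^2,\qquad \theta_k=\varepsilon_k^{-2}.$$
Then $\|T\|=1/2$, $s_{\min}=0$ and $4\theta_k\omega_k=4>\kappa_q=1$.

Both $J$ and the iteration split into scalar problems. For the $k$-th of these, the number $\delta$ equals $7\varepsilon_k^2/4$, so Theorem 4.1 applies to it. Its fixed point is $2$, because the Landweber step sends $2$ to $2(1+\omega_k)=2\theta_k(1+\omega_k)\rho_k$, which $H$ sends back to $2$.

Consequently $u^{(n)}_k\to2$ for every $k$, and $\|u^{(n)}\|_2\to\infty$ for every initial point. Moreover $J$ has no minimizer. A minimizer would have to solve each scalar problem, and the constant sequence $2$ does not belong to $X$.
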